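# The Exact Time Exponent of Benign Overfitting in Token Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

A one-layer attention model with a fixed head can fit flipped labels and still generalize. It does so by moving the attention of each mislabeled example to a "confusing" token of small relative strength $\rho$. Sakamoto and Sato (2025) place this benign overfitting at step $\tau_0\exp(1/(n\,\mathrm{SNR}^2))$, where $\tau_0$ is the natural time unit, and connect the exponential to grokking. We determine the true time in their model, with matching lower and upper bounds, for polynomially small $\rho$. With $T\ge3$ tokens, flip rate $\eta$ and $n\,\mathrm{SNR}^2\to a\in[0,\infty)$, gradient descent first fits the training set after $\tau_0\rho^{-\chi+o(1)}$ steps, where

$$\chi=1+\frac{1+a(1-\eta)(1-1/T)}{1+a\eta/2}.$$

In their benign regime $a=0$, the exponential can therefore be replaced by $\rho^{-2+o(1)}$, and the exponent $2$ is optimal. There is no grokking delay, since the test error is small from the first step. A stronger signal slows fitting, by an arbitrarily large power of $1/\rho$. If the tokens have unequal strengths, the exponent reaches $T-1$ even at $a=0$.

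## 1 Introduction

Benign overfitting is the combination of an exact fit to noisy labels with small test error. Sakamoto and Sato (2025), henceforth SS, study how it arises from token selection alone. They fix the head $\nu$ in $f(X)=\nu^\top X^\top\mathbb S(XW^\top p)$ and train $W$ and $p$ by gradient descent.

Their analysis of a mislabeled example has two stages. First the relevant token is suppressed for about $\tau_0/\rho$ steps, while the other tokens keep comparable attention. Then the confusing token takes over. Their theorem gives a step at which benign overfitting holds, but no lower bound, and it does not cover the boundary $\mathrm{SNR}^2\asymp1/n$. This leaves two questions: (Q1) *How many steps does benign overfitting need?* (Q2) *What does the attention do in the meantime?*

**Contribution.** We answer Q1 with the exact exponent $\chi$, throughout the low-SNR regime and on the boundary (Theorem 4.1). The result concerns the original discrete algorithm, with both $W$ and $p$ trained from the Gaussian initialization of SS. At low SNR we also determine the time for unequal token strengths (Theorem 4.2).

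The answer to Q2 differs from the two-stage picture. Suppressing the relevant token amplifies the small initial differences among the other tokens. Nearly all attention goes to whichever token happened to lead at initialization. Unless that is the confusing token, the confusing token is starved of gradient. The signal learned from clean examples makes the starvation worse.

| Paper | Head | $n\,\mathrm{SNR}^2$ | Step of benign overfitting | Matching lower bound |
|---|---|---|---|---|
| Magen et al. (2024) | trained | $\Omega(1)$ | $2$, with a tuned step size | – |
| SS | fixed | $o(1)$ | $\tau_0e^{1/(n\mathrm{SNR}^2)}$ | – |
| **Theorem 4.1** | fixed | $\to a\in[0,\infty)$ | $\tau_0\rho^{-\chi+o(1)}$ | ✓ |

## 2 Related Work

**Token selection in attention.** Tarzanagh et al. (2023) relate gradient descent on attention to max-margin token separation, and Vasudeva et al. (2024) give convergence rates. Slow escape from a saturated softmax is known for policy gradient (Mei et al., 2020).

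The closest mechanism to ours is due to Lattimore (2026). In a bandit diffusion, eliminating bad arms amplifies sampling noise and picks a winner between two nearly tied arms. The variables $e^{-\text{logit}}$ that we use also appear in Varre et al. (2026) and Barzdukas et al. (2026). Our setting is deterministic after initialization and has $n$ softmaxes coupled through a shared signal. That coupling determines $\chi$.

**Benign overfitting.** Our coefficients are a version of the signal–noise decomposition of Cao et al. (2022). Jiang et al. (2024), Magen et al. (2024) and Zhang et al. (2025) study attention with trained values or heads, which can memorize outside the softmax. Han et al. (2025) treat $n\,\mathrm{SNR}^2\asymp1$ for convolutional networks. We know of no earlier matching bounds on the time token selection needs to fit noisy labels.

## 3 Problem Setting

### 3.1 Notations

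All limits are as $n\to\infty$. The symbols $\lesssim,\asymp$ hide constants independent of $n$, and $\tilde O$ also hides powers of $\log n$. We write $F\lessapprox F'$ if $F\le n^{o(1)}F'$, and $F\approx F'$ if this holds in both directions. All estimates are uniform over examples and over the stated times. In particular, these relations between nonnegative functions may be integrated.

### 3.2 Data Model

**Definition 3.1.** Let $\mu_{+1},\mu_{-1}\in\mathbb R^d$ be orthogonal, with common norm $\|\mu\|$. Draw $Y^*$ uniformly from $\{\pm1\}$ and independent $\xi_t\sim N(0,\sigma^2I_d)$. The rows of $X$ are

$$x_1=\mu_{Y^*}+\xi_1,\qquad x_2=\rho\mu_{-Y^*}+\xi_2,\qquad x_t=b_t\mu_{Y^*}+\xi_t\quad(3\le t\le T).$$

Token 1 is *relevant* and token 2 is *confusing*. Put $b_1=1$ and $b_2=\rho$. Independently, the label $Y$ is $-Y^*$ with probability $\eta$ (a *noisy* example) and $Y^*$ otherwise (a *clean* example).

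- In the *standard model*, which is that of SS, $b_t\in\{0,\rho\}$ for all $t\ge3$.
- In the *graded model*, the $b_t\in[0,1]$ are arbitrary subject to $b_3\le\rho$.

The training set consists of $n$ independent examples, and $\mathrm{SNR}=\|\mu\|/(\sigma\sqrt d)$.

### 3.3 Attention Model

The model is $f(X)=\nu^\top X^\top\mathbb S(XW^\top p)$, where $\mathbb S$ is the softmax, $W\in\mathbb R^{d\times d}$, $p\in\mathbb R^d$, and $\nu$ is fixed. Put $\gamma=\|\nu\|\|\mu\|$. An example is *fitted* if $Yf(X)>0$. The *test error* is the probability that $Y^*f(X)\le0$ on a fresh example.

### 3.4 Gradient-descent Training

The entries of $W(0)$ and $p(0)$ are independent centered Gaussians with variances $\sigma_w^2$ and $\sigma_p^2$. Both parameters follow gradient descent with step size $\alpha$ on

$$\widehat{\mathcal L}=\frac1n\sum_i\ell(Y_if(X_i)),\qquad\ell(z)=\log(1+e^{-z}).$$

Step $\tau$ corresponds to *time* $u=\tau/\tau_0$, where

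$$\tau_0=\frac{n}{\alpha\gamma\sigma^2d^2(\sigma_w^2+\sigma_p^2)}.$$

In these units, Theorem 4.1(2) of SS uses time $\Theta(e^{1/(n\mathrm{SNR}^2)})$.

### 3.5 Assumption on Parameters

Let $L=\log(Tn/\delta)$. For some constants $c,C>0$, we assume:

- **(H1)** $T\ge3$ and $\eta\in(0,1/2)$ are fixed, and $n\,\mathrm{SNR}^2\to a\in[0,\infty)$.
- **(H2)** $n^{-C}\le\rho\le n^{-c}$ and $n^{-C}\le\delta\le1/2$.
- **(H3)** $d\ge n^4$ and $\rho\ge\sigma L/\|\mu\|$.
- **(H4)** $0<\gamma\lesssim1$ and $k\langle\nu,\mu_k\rangle\gtrsim\gamma$ for $k=\pm1$.
- **(H5)** $\alpha\lesssim1/(\sigma d)$ and $\sigma_w^2,\sigma_p^2\asymp1/(\sigma dL^2)$.

Conditions (H1) and (H2) specify our regime. Within it, (H3)–(H5) follow from assumptions A2–A4 and A8 of SS and their conditions on the head.

## 4 Main Results

Define

$$A=\frac{a(1-\eta)(T-1)}{2T},\quad B=\frac{a\eta}4,\quad\kappa=\frac{A-B}{1+A+B},\quad\chi=\frac2{1-\kappa}=1+\frac{1+2A}{1+2B}.$$

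Then $0\le\kappa<1$ and $\chi\ge2$.

**Theorem 4.1.** *Consider the standard model under (H1)–(H5). Fix $\varepsilon\in(0,1)$ and $K>0$. With probability $1-o(1)$, the following hold at all steps with $u\le\rho^{-K}$.*

1. *(Lower bound) If $u\le\rho^{-\chi+\varepsilon}$, at least a fraction $\frac{T-2}{2(T-1)}-o(1)$ of the noisy examples are not fitted.*
2. *(Upper bound) If $u\ge\rho^{-\chi-\varepsilon}$, every training example is fitted.*
3. *(Plateau) For a noisy example, let $w$ be the token in $\{2,\dots,T\}$ with the largest initial attention. For all but $o(n)$ noisy examples and all $u\le\rho^{-\chi+\varepsilon}$, the attention probabilities satisfy*
$$s_1\approx(1+u)^{-1},\qquad s_t\approx(1+u)^{-1+1/\chi}\quad(t\ne1,w).$$
4. *(Generalization) If $\eta(2+a)\le1$, which is automatic when $a=0$, the test error is at most $\delta$.*

**Theorem 4.2.** *Consider the graded model under (H1)–(H5) with $a=0$, and put*

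$$\Psi=\frac1\rho\prod_{t=1}^T\Big(1+\frac{b_t}\rho\Big).$$

*Fix $\varepsilon\in(0,1)$ and $K>0$. With probability $1-o(1)$, the following hold at all steps with $u\le\rho^{-K}$.*

1. *If $u\le\rho^\varepsilon\Psi$, at least a fraction $\frac1{2(T-1)}-o(1)$ of the noisy examples are not fitted.*
2. *If $u\ge\rho^{-\varepsilon}\Psi$, every training example is fitted.*
3. *The test error is at most $\delta$.*

**Remark 4.3 (Optimal time).** Remark 4.8 of SS proposes time $\rho^{-2}$ as a fallback when their exponential is small. Theorem 4.1 shows that the exponent $2$ suffices however large the exponential is, and that it cannot be lowered.

**Remark 4.4 (No grokking).** The test error is small from step zero. The exponential in SS is used to make the signal logit of constant order. Correct classification only needs the relevant token to receive attention much larger than $\rho$, which uniform attention already provides.

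### 4.1 Key Techniques

Put $q=W^\top p$. For example $i$, define the logits $z_{it}=\langle q,x_{it}\rangle$, the attention $s_i=\mathbb S(z_i)$, and

$$r_{it}=Y_i\langle\nu,x_{it}\rangle/\gamma,\qquad\bar r_i=\sum_ts_{it}r_{it},\qquad\ell_i'=\ell'(\gamma\bar r_i).$$

The example is fitted exactly when $\bar r_i>0$. At a real time $u$, these quantities refer to step $\lfloor u\tau_0\rfloor$. With a dot denoting $d/du$, define continuous, piecewise linear coefficients by

$$c_{it}(0)=0,\qquad\dot c_{it}=|\ell_i'|\,s_{it}(r_{it}-\bar r_i).\tag{1}$$

Note that $\sum_tc_{it}=0$. Let $k(i,t)$ be $-Y_i^*$ for $t=2$ and $Y_i^*$ otherwise, and put

$$\lambda_k=\mathrm{SNR}^2\sum_{(i,t):\,k(i,t)=k}b_tc_{it}.$$

Let $\bar u$ be the smaller of $\rho^{-K}$ and the first time at which $\max|c_{it}|=\log^2n$.

**Lemma 4.5 (Reduction).** *Let $\zeta_{it}=\langle q(0),\xi_{it}\rangle$. With probability $1-o(1)$, for all $u\le\bar u$,*

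$$z_{it}=\zeta_{it}+c_{it}+\varphi_{it},\qquad\varphi_{it}=b_t\lambda_{k(i,t)}+O(n^{-1/3}).$$

*Moreover, $\langle q,\mu_k\rangle=\lambda_k+O(n^{-1/3})$ and $\sigma\|q\|\lesssim L^{-2}$.*

Fix an example and drop its index. Define

$$v_t=e^{-\zeta_t-c_t},\qquad Z=\sum_te^{z_t},\qquad\theta(u)=\int_0^u\frac{|\ell'|}Z.$$

Then $s_t=e^{\varphi_t}/(v_tZ)$, and (1) gives the exact identities

$$\frac{dv_t}{d\theta}=e^{\varphi_t}(\bar r-r_t),\qquad\prod_tv_t=\text{const}.\tag{2}$$

We now outline the proof informally. In a noisy example of the standard model, the scores of tokens $2,\dots,T$ differ by $O(\rho)$. By (2), the differences between their $v_t$ are nearly frozen until $\theta\approx1/\rho$. Meanwhile $v_1$ grows, so conservation of the product forces the smallest $v_t$ toward zero. This gives $Z\approx v_1$.

When $a=0$, we have $v_1\approx\theta$, so the elapsed time is $\int Z\,d\theta\approx\rho^{-2}$. When $a>0$, the signal logit enters the equation for $v_1$. We show that it satisfies the closed equation

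$$\lambda=A\log\Big(1+\int_0^ue^{-\lambda}\Big)-B\log\Big(1+\int_0^ue^{\lambda}\Big)+o(\log n).$$

Its solution is $e^\lambda\approx(1+u)^\kappa$, which changes the exponent to $2/(1-\kappa)$. Complete proofs are in the appendix.

## 5 Examples

Take $\sigma=1$, $d=n^6$, $\rho=1/n$ and $\|\mu\|^2=a_nn^5$, so that $n\,\mathrm{SNR}^2=a_n$. Let $\eta$ and $\delta$ be small constants, and choose the remaining parameters as in SS. Their assumptions A1–A8 hold in each case below.

**The exponential can be far too long.** For $a_n=n^{-1/4}$, their time is $\exp(n^{1/4})$. Benign overfitting begins at time $n^{2+o(1)}$.

**It can also be too short.** For $a_n=2/(3\log n)$, their time is $\Theta(n^{3/2})$. At that time, at least a fraction $1/4-o(1)$ of the noisy examples are unfitted. Thus Theorem 4.1(2) of SS needs its fallback even in cases where the exponential is much larger than $1/\rho$.

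**No fixed exponent covers the boundary.** Take $a_n=a$ large and $\eta=1/(2+a)$. The model generalizes throughout, and $\chi$ grows linearly in $a$.

**Each strong token costs another factor $1/\rho$.** In the graded model with $a=0$, suppose $m\le T-2$ tokens have constant strength and the others have strength at most $\rho$. The fitting time is $\rho^{-(m+1)+o(1)}$.

## 6 Conclusion

We determined the exponent of the time at which token selection overfits. The delay comes from saturation on a token chosen by the initialization, and generalization is not delayed. The results are asymptotic, with logarithmic factors absorbed in the $o(1)$. They do not cover constant $\rho$, as used in the experiments of SS, nor $n\,\mathrm{SNR}^2\to\infty$ or times superpolynomial in $1/\rho$.

# Appendix

## A Comparison with Existing Work

Lemma 4.6 of SS implies that at time $u\asymp1/\rho$, every noisy example has $s_1/s_t\asymp\rho$ for all $t\ne1$. For $a=0$, our Theorem 4.1(3) gives instead $s_1/s_t\approx\rho^{1/2}$ for $t\ne1,w$. That lemma therefore fails for polynomially small $\rho$.

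In their induction, the constants of $C(\tau+1)$ depend on those of $E(\tau)$, which in turn depend on those of $C(\tau)$. They need not stay bounded. Our proofs use none of their lemmas.

## B Preliminaries

### B.1 Notation

For a given example, let $t^*$ be a token of largest score. Put

$$\Delta_t=r_{t^*}-r_t,\qquad G=r_{t^*}-\bar r=\sum_ts_t\Delta_t\ge0.$$

Set $\omega=\log^{-3}n$ and $\theta^\circ=\rho^{-1}\log^{-4}n$. We use four terms.

- A token is *light* if $b_t\le\sqrt\rho$.
- The *winner* of a noisy example is $w=\arg\max_{t\ge2}\zeta_t$.
- A noisy example is *separated* if its $\zeta_t$ differ pairwise by at least $\omega$.
- A separated example is *misled* if $w\ge3$, $b_w\le\rho$ and $r_w\le0$.

We may take $K$ as large as needed, since this only strengthens the theorems.

### B.2 High-probability Events

Besides Gaussian tails and Hoeffding's inequality, we use two standard facts (Vershynin, 2018).

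- A $d\times d$ standard Gaussian matrix has operator norm $O(\sqrt d)$ with probability $1-o(1)$.
- Take $d$ independent copies of a product of two jointly Gaussian standard variables. For $x\le d$, their average is within $O(\sqrt{x/d})$ of its mean with probability at least $1-2e^{-x}$.

Put $\beta=(\sigma_w^2+\sigma_p^2)d\asymp1/(\sigma L^2)$ and $M=W^\top W+\|p\|^2I$. Write $\bar x$ for the signal part of a token, and let $\bar\mu_k=\mu_k$.

**Lemma B.1.** *The following hold with probability $1-o(1)$.*

1. *All scores satisfy $r_t=O(\rho+b_t)$, so $|\ell'|\asymp1$ at all times. Clean examples have $r_1\asymp1$. Noisy examples have $t^*=2$, $r_2\asymp\rho$ and $-r_1\asymp1$. They also have $\Delta_t\asymp\rho+b_t$ for $t\ne2$, and $r_t<0$ for every token that is not light.*
2. *$\max|\zeta_{it}|=o(1)$ and $\langle q(0),\mu_k\rangle=\tilde O(n^{-1/2})$.*
3. *Each true class has $(1-\eta)n/2+o(n)$ clean examples and $\eta n/2+o(n)$ noisy ones. All but $o(n)$ noisy examples are separated. For each $t\ge3$ with $b_t\le\rho$, at least a fraction $\frac1{2(T-1)}-o(1)$ of the noisy examples are misled with $w=t$.*
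4. *$\|W(0)\|_{\rm op}+\|p(0)\|\lesssim\sqrt\beta$. For $x,x'$ among the training tokens and $\mu_{\pm1}$, both $\langle x,x'\rangle/(\sigma^2d)$ and $x^\top M(0)x'/(\beta\sigma^2d)$ equal*
$$\mathbf 1\{x=x'\text{ is a token}\}+\frac{\langle\bar x,\bar x'\rangle}{\sigma^2d}+\tilde O(d^{-1/2}).$$

*Proof.* (1) The noise contributes $O(\sigma\sqrt{\log n}/\|\mu\|)=o(\rho)$ to each score, by (H3). The signal contributions follow from (H4).

(2) Given $q(0)$, the $\zeta_{it}$ are independent centered Gaussians with standard deviation $\sigma\|q(0)\|\asymp\sigma\sigma_w\sigma_pd\asymp\log^{-2}n$. Given $p(0)$, the variable $\langle q(0),\mu_k\rangle$ is a centered Gaussian with standard deviation $\sigma_w\|p(0)\|\|\mu\|\lesssim\mathrm{SNR}\lesssim n^{-1/2}$.

(3) Condition on $q(0)$, so that the examples are independent. Separation fails with probability $O(1/\log n)$, and $w$ is uniform on $\{2,\dots,T\}$. Given the noise vectors and the flip, $Y$ is uniform. Hence $Y\langle\nu,\xi_w\rangle\le0$ with probability at least $1/2$. For $w\ge3$, the signal part of $r_w$ is also nonpositive. Hoeffding's inequality gives all the counts.

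(4) Apply Gaussian tails, the two facts above and a union bound. For the claim about $M(0)$, first condition on the data. ∎

From now on we work on this event. In particular, $v_t(0)=1+o(1)$, and $\prod_tv_t=1+o(1)$ at all times.

## C Proofs of the Main Theorems

### C.1 Preliminary Lemmas

All statements here concern $u\le\bar u$. On this interval $|\lambda_k|\lesssim\log^2n$. By Lemma 4.5, light tokens therefore have $|\varphi_t|\le n^{-c_0}$ for some constant $c_0>0$. Let $\Phi_t=\sup_{u\le\bar u}|\varphi_t|$, and let $\Phi$ be its maximum over all tokens and examples.

**Lemma C.1 (Total variation).** *For every token, $\int_0^u|\dot c_t|\le\sum_{t'}|c_{t'}(u)|$.*

*Proof.* Order the tokens by decreasing score, and let $S_m$ be the sum of the first $m$ coefficients. By (1),

$$\dot S_m=|\ell'|\sum_{t\le m<t'}s_ts_{t'}(r_t-r_{t'})\ge0.$$

Also $S_m\le\frac12\sum_t|c_t|$, because $\sum_tc_t=0$. Now use $c_m=S_m-S_{m-1}$. ∎

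**Lemma C.2 (A priori bound).** *We have $\max|c_{it}|\lesssim\Phi+\log n$. In particular, $\Phi\lesssim\log n$ implies $\bar u=\rho^{-K}$.*

*Proof.* Conservation of the product gives $\min_tv_t\lesssim1$, so $Z\gtrsim e^{-\Phi}$. By (2), $v_t\lesssim e^{2\Phi}(1+u)$. This bounds every $c_t$ from below, and $\sum_tc_t=0$ then bounds it from above. ∎

**Lemma C.3 (Frozen differences).** *For every example and token,*

$$e^{-\Phi_t}\Delta_t\theta-2e^{\Phi_t+\Phi_{t^*}}\le v_t\le2+e^{\Phi_t}\Delta_t\theta.\tag{3}$$

*If a separated example has $b_w\le\rho$ and $\theta\le\theta^\circ$, then every light $t\ne w$ satisfies*

$$v_t-v_w\ge\omega/3+\Delta_t\theta/2.\tag{4}$$

*Proof.* Equation (2) reads $dv_t/d\theta=e^{\varphi_t}(\Delta_t-G)$. Since $\Delta_{t^*}=0$ and $v_{t^*}>0$, we get $\int G\,d\theta\le2e^{\Phi_{t^*}}$. Integrating the equation for $v_t$ gives (3).

For a light token, $\int e^{-\varphi_t}dv_t=\Delta_t\theta-\int G\,d\theta$. By (3) and Lemma C.1,

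$$\Big|\int(1-e^{-\varphi_t})\,dv_t\Big|\lesssim n^{-c_0}\sup_{[0,u]}v_t\int_0^u|\dot c_t|=o(\omega)(1+\Delta_t\theta).$$

Subtract the identities for $t$ and $w$, and use $\Delta_w\theta\lesssim\rho\theta^\circ=o(\omega)$. This gives

$$v_t-v_w=v_t(0)-v_w(0)+\Delta_t\theta+o(\omega)(1+\Delta_t\theta).$$

Separation gives $v_t(0)-v_w(0)\ge\omega/2$, which proves (4). ∎

**Lemma C.4 (Failure to fit).** *A misled example is not fitted whenever $\theta\le\theta^\circ$ and $v_1e^{-\varphi_1}\le\theta^\circ$.*

*Proof.* Only light tokens other than $w$ can have a positive score. Their scores are $O(\rho)$, and $v_t\ge\omega/3$ by (4). Hence

$$Z\bar r\le r_1e^{\varphi_1}/v_1+O(\rho/\omega)\le-\Omega(\rho\log^4n)+O(\rho\log^3n)<0.\qquad∎$$

**Lemma C.5 (Test error).** *If $\lambda_{\pm1}\ge-o(\log n)$, the test error is at most $\delta$.*

*Proof.* With probability at least $1-\delta$, the noise of a fresh example satisfies, for all $t$,

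$$|\langle q,\xi_t\rangle|\lesssim\sigma\|q\|\sqrt L=o(1),\qquad|\langle\nu,\xi_t\rangle|/\gamma\lesssim\sigma\sqrt L/\|\mu\|\le\rho.$$

By Lemma 4.5, $z_1-z_t\ge\min(0,\lambda_{Y^*})-o(1)$ for all $t$. Thus $s_1\ge n^{-o(1)}$, and $Y^*f(X)/\gamma\ge\Omega(s_1)-O(\rho)>0$. ∎

### C.2 Analysis of the Standard Model

Fix a class $k$ and consider only examples with $Y^*=k$. Define

$$\lambda=\mathrm{SNR}^2\sum_{i:\,Y_i^*=k}c_{i1},\qquad P=1+\int_0^ue^{-\lambda},\qquad Q=1+\int_0^ue^\lambda.$$

On $[0,\bar u]$ we have $\lambda-\lambda_k=O(\rho\log^2n)$. Hence $\varphi_1=\lambda+o(1)$. All other tokens are light.

#### C.2.1 Main Lemmas

**Lemma C.6 (Dynamics of one example).** *We have $\bar u=\rho^{-K}$, and $|\lambda|$, $|c_t|$, $\log P$ and $\log Q$ are all $O(\log n)$. Clean examples satisfy*

$$s_1\gtrsim1,\qquad c_1=(1-1/T)\log P+O(1).\tag{5}$$

*The signal logit satisfies*

$$\dot\lambda\lesssim e^{-\lambda}/P.\tag{6}$$

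*For noisy examples, $c_1$ is nonincreasing and*

$$-c_1\le(1-1/T)\log Q+O(1),\qquad\dot v_1\asymp\frac{e^\lambda}Z,\qquad Z\asymp v_1\prod_{t\ne1,\underline t}v_t,\tag{7}$$

*where $\underline t$ minimizes $v_t$ over $t\ge2$.*

*Proof.* Put $\Lambda=\lambda+c_1-\log\sum_{t\ge2}e^{c_t}$. Then $\Lambda(0)=-\log(T-1)$ and $s_1/(1-s_1)\asymp e^\Lambda$. By (1),

$$|\dot c_1|\asymp s_1(1-s_1)\asymp e^{-|\Lambda|}.$$

The sign of $\dot c_1$ is positive for clean examples and negative for noisy ones.

*Step 1: a bound for noisy examples.* Jensen's inequality gives $\sum_{t\ge2}e^{c_t}\ge e^{-c_1/(T-1)}\ge1$. Therefore

$$-\dot c_1\lesssim e^{\lambda+c_1T/(T-1)}\le e^\lambda.$$

Integrating proves the first part of (7). Summing over examples gives $-\dot\lambda\lesssim e^\lambda$.

*Step 2: clean examples keep $s_1\gtrsim1$.* Let $D>\log T$ be a constant, and work up to the first time at which $\Lambda=-D$. For large $n$, we then have $\bar r>r_t$ for all $t\ge2$. These $c_t$ decrease, so $\Lambda\ge\lambda+c_1-\log T$ and $\dot\Lambda\ge\dot\lambda$.

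Whenever $\Lambda\le0$, we have $\dot c_1\gtrsim e^\Lambda\gtrsim e^{\lambda+c_1}$. Step 1 then gives

$$\dot\Lambda\ge-C'e^{-c_1}\dot c_1,$$

with $C'$ independent of $D$. Since $\int e^{-c_1}\dot c_1\le1$, we obtain $\Lambda\ge-\log T-C'$. Choosing $D>\log T+C'$ shows that the level $-D$ is never reached.

*Step 3: growth for clean examples.* Now $\bar r-r_t\asymp1$ for $t\ge2$, so (2) gives $v_t\asymp1+\theta$. These $v_t$ are thus comparable to each other, and $e^{c_t}\asymp e^{-c_1/(T-1)}$. It follows that

$$\dot c_1\asymp e^{-\Lambda}\asymp e^{-\lambda-c_1T/(T-1)}.$$

Integrating gives (5) and $\dot c_1\asymp e^{-\lambda}/P$. Noisy examples contribute negatively to $\dot\lambda$, so (6) follows.

*Step 4: noisy examples keep $1-s_1\gtrsim1$.* Suppose $\Lambda\ge0$. Then $\bar r<r_t$ for $t\ge2$, so these $c_t$ increase. Step 1 gives $\Lambda\le\lambda+c_1$, and hence $|\dot c_1|\gtrsim e^{-\lambda-c_1}$. By (6),

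$$\dot\Lambda\le\dot\lambda\lesssim e^{-\lambda}\lesssim e^{c_1}|\dot c_1|.$$

Since $\int e^{c_1}|\dot c_1|\le1$, we have $\Lambda\lesssim1$ throughout. Consequently $\dot v_1\asymp v_1s_1\asymp e^\lambda/Z$ and $Z\asymp1/v_{\underline t}$. Conservation of the product completes (7).

*Step 5: the time horizon.* By Step 1 and (6), the derivatives of $e^{-\lambda}$ and $e^\lambda$ are bounded above by a constant. Thus $|\lambda|\lesssim\log n$ for both classes. Lemma C.2 gives the remaining claims. ∎

**Lemma C.7 (Signal growth on the plateau).** *Let $u_1=\rho^{-\chi+\varepsilon}$. For $u\le u_1$,*

$$e^\lambda\approx(1+u)^\kappa,\qquad P\approx(1+u)^{1-\kappa},\qquad Q\approx(1+u)^{1+\kappa}.\tag{8}$$

*On this interval, every separated example has $Z\approx v_1\approx Q^{1/2}$, $\theta<\theta^\circ$, and $v_t\approx1$ for $t\ne1,w$.*

*Proof.* Work up to the earlier of $u_1$ and the first time at which a separated example of the class has $\theta=\theta^\circ$.

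By (3) and (4), a separated example has $\underline t=w$ and $\omega/3\le v_t\lesssim1$ for $t\ne1,w$. Equation (7) gives $Z\approx v_1$ and $\frac d{du}v_1^2\approx e^\lambda$. Hence $v_1\approx Q^{1/2}$, that is,

$$-c_1=\tfrac12\log Q+o(\log n).$$

Sum this over the separated examples, and sum (5) over the clean ones. The remaining $o(n)$ examples contribute $o(\log n)$ to $\lambda$, by Lemma C.6. With the counts in Lemma B.1, we obtain

$$e^\lambda\approx P^AQ^{-B}.\tag{9}$$

Since $\dot Q/\dot P=e^{2\lambda}$, equation (9) gives $Q^{2B}\dot Q\approx P^{2A}\dot P$. Integrating from $P(0)=Q(0)=1$ yields $Q^{1+2B}\approx P^{1+2A}$. Substituting back,

$$\dot P=e^{-\lambda}\approx P^{(B-A)/(1+2B)}.$$

A second integration gives $P^{(1+A+B)/(1+2B)}\approx1+u$. Together with

$$1-\kappa=\frac{1+2B}{1+A+B},\qquad1+\kappa=\frac{1+2A}{1+A+B},$$

this proves (8).

Finally, every separated example satisfies

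$$\theta\lessapprox\int_0^uQ^{-1/2}\lessapprox(1+u)^{1/\chi}\lessapprox\rho^{-1+\varepsilon/\chi}.$$

This is polynomially smaller than $\theta^\circ$. No separated example therefore reaches $\theta^\circ$ by time $u_1$. ∎

#### C.2.2 Proof of Theorem 4.1

**Lower bound and plateau.** For a separated example and $u\le u_1$, Lemma C.7 gives

$$v_1e^{-\varphi_1}\approx(1+u)^{(1-\kappa)/2}\lessapprox\rho^{-1+\varepsilon/\chi}.$$

By Lemma C.4, no misled example is fitted. Summing the counts in Lemma B.1(3) over $t=3,\dots,T$ proves part 1.

For a separated example, $w$ also has the largest initial attention among tokens $2,\dots,T$, since $z_t(0)=\zeta_t+o(\omega)$. Moreover,

$$s_1\asymp\frac{e^\lambda}{v_1Z}\approx\frac1{1+u},\qquad s_t\asymp\frac1{v_tZ}\approx(1+u)^{-(1+\kappa)/2}\quad(t\ne1,w).$$

Since $(1+\kappa)/2=1-1/\chi$, this proves part 3.

**Upper bound.** Clean examples are always fitted, by (5). Put

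$$R=\rho^{-2\varepsilon},\qquad u_2=u_1R^{1+A}=\rho^{-\chi-(1+2A)\varepsilon}.$$

We show that every noisy example, separated or not, is fitted for $u\ge u_2$. As $\varepsilon$ is arbitrary, this proves part 2.

*Step 1: the signal grows slowly after $u_1$.* For $u\ge u_1$, put $E=e^{\lambda-\lambda(u_1)}$ and $\tilde P=P/P(u_1)$. The noisy coefficients $c_1$ are nonincreasing, so (5) gives $E\lessapprox\tilde P^A$. Equations (6) and (8) give $\dot E\lessapprox1/(u_1\tilde P)$.

Use the first bound until $\tilde P$ reaches $R$, and the second afterwards. On $[u_1,u_2]$ this gives $E\lessapprox R^A+u_2/(u_1R)=2R^A$. Since $\kappa\ge0$,

$$e^\lambda\lessapprox u_1^\kappa R^A\quad\text{on }[0,u_2].\tag{10}$$

*Step 2: every noisy example leaves the plateau.* Fix a large constant $D$, and suppose that $\theta(u_2)\le D/\rho$. On $[0,u_2]$, (3) gives $v_t\lesssim1$ for $t\ge2$. By (7), (2) and (10),

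$$Z\lesssim v_1\lessapprox\rho^{-1}u_1^\kappa R^A.$$

Hence $u_1R^{1+A}=u_2\asymp\int Z\,d\theta\lessapprox\rho^{-2}u_1^\kappa R^A$. This means

$$R\lessapprox\rho^{-2}u_1^{\kappa-1}=\rho^{-2\varepsilon/\chi}\le\rho^{-\varepsilon},$$

which contradicts the definition of $R$. Thus $\theta\ge D/\rho$ for all $u\ge u_2$.

*Step 3: the light tokens.* For $u\ge u_2$, (3) gives $v_2\le2$ and $v_t\asymp\rho\theta$ for $t\ge3$, with constants independent of $D$. Therefore $\underline t=2$. Using $s_t\lesssim v_2/v_t$, we get

$$\sum_{t\ge3}s_t\Delta_t\lesssim\rho/D.$$

*Step 4: the relevant token.* Put $N=v_1^2(1+\rho\theta)^{T-2}$. At all times, (3) and (7) give $Z\lesssim v_1(1+\rho\theta)^{T-2}$. Hence $\dot N\gtrsim Z\dot v_1\gtrsim e^\lambda$, and so $N\gtrsim Q$.

For $u\ge u_2$, Step 3 and (7) give $v_1Z\asymp N$. Thus $s_1\lesssim e^\lambda/Q$. By (6), $\frac d{du}e^{2\lambda}\lesssim\dot Q/P(u_1)$ for $u\ge u_1$. Integrating and using (8),

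$$\frac{e^\lambda}Q\lesssim\frac{e^{\lambda(u_1)}}{Q(u_1)}+\frac1{\sqrt{P(u_1)Q(u_1)}}\approx\frac1{u_1}=\rho^{\chi-\varepsilon}.$$

Since $\chi-\varepsilon>1$, we have $s_1=o(\rho)$. Together with Step 3, this gives $G\le O(\rho/D)+o(\rho)<r_2$ for large $D$. Hence $\bar r>0$.

**Generalization.** By (5) and (7), at all times $u\le\rho^{-K}$,

$$P^AQ^{-A\eta/(1-\eta)}\lessapprox e^\lambda\lessapprox P^A.$$

The upper bound gives $\dot Q=e^{2\lambda}\dot P\lessapprox P^{2A}\dot P$, so $Q\lessapprox P^{1+2A}$. The lower bound then yields

$$\lambda\ge A\Big(1-\frac{\eta(1+2A)}{1-\eta}\Big)\log P-o(\log n).$$

Since $2A\le a$, the coefficient is nonnegative when $\eta(2+a)\le1$. Lemma C.5 proves part 4. ∎

### C.3 Analysis of the Graded Model

We prove Theorem 4.2. Since $a=0$, we have $\Phi\le o(1)\max|c_{it}|+o(1)$. Lemma C.2 then gives $\max|c_{it}|\lesssim\log n$, $\Phi=o(\log n)$ and $\bar u=\rho^{-K}$. Lemma C.5 proves part 3.

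Put $\varepsilon'=\varepsilon/(2T)$. By (3) and conservation of the product, every example satisfies

$$\frac{du}{d\theta}\asymp Z\approx\frac1{\min_tv_t}\lessapprox\prod_{t\ne t^*}(1+\Delta_t\theta).\tag{11}$$

**Upper bound.** By (11), a noisy example reaches $\theta=\rho^{-1-\varepsilon'}$ at a time $u\lessapprox\rho^{-T\varepsilon'}\Psi$. From then on, (3) gives $v_2\le2$ and $v_t\gtrapprox\Delta_t\theta$ for $t\ne2$. Hence $s_t\Delta_t\lessapprox1/\theta$, so $G=o(\rho)$ and $\bar r>0$.

A clean example reaches $\theta=\rho^{-\varepsilon'}$ at a time $u\lessapprox\rho^{-T\varepsilon'}$. From then on, each token has either $\Delta_t\le\rho^{\varepsilon'/2}$ or, by (3), $s_t\lessapprox\rho^{\varepsilon'/2}$. Thus $G=o(1)$, while $r_{t^*}\ge r_1\gtrsim1$. Both times are below $\rho^{-\varepsilon}\Psi$, which proves part 2.

**Lower bound.** Take a misled example with $w=3$, and put $\theta^-=\rho^{-1+\varepsilon'}$. While $\theta\le\theta^-$, (3) gives $v_1e^{-\varphi_1}\lessapprox\theta^-$. By Lemma C.4, the example is not fitted during this period.

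For $\theta\in[\theta^-/2,\theta^-]$, every $t\ne3$ has $v_t\gtrapprox1+\Delta_t\theta$. For light tokens this is (4). For the others it follows from (3), because $\Delta_t\theta\gtrsim\rho^{-1/2+\varepsilon'}$. Therefore

$$Z\gtrapprox\frac1{v_3}\asymp\prod_{t\ne3}v_t\gtrapprox\rho^{(T-1)\varepsilon'}\prod_t(1+b_t/\rho).$$

Crossing this interval of $\theta$ takes time $\gtrapprox\rho^{T\varepsilon'}\Psi=\rho^{\varepsilon/2}\Psi$, which exceeds $\rho^\varepsilon\Psi$. Lemma B.1(3) counts these examples and proves part 1. ∎

## D Technical Calculations

We prove Lemma 4.5, using only Lemmas B.1 and C.1.

Let $g_\tau=-\alpha\nabla_q\widehat{\mathcal L}$ at step $\tau$. By (1) and the definition of $\tau_0$,

$$\bar g_\tau:=\sum_{\tau'<\tau}g_{\tau'}=\frac1{\beta\sigma^2d}\sum_{i,t}c_{it}(\tau/\tau_0)\,x_{it}.$$

One step of gradient descent is exactly

$$W^+=W+pg^\top,\qquad p^+=p+Wg,\qquad q^+=q+Mg+\langle q,g\rangle g.\tag{12}$$

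**Size of the updates.** Fix a step $\tau\le\bar u\tau_0$. By Lemma B.1(4), the Gram matrix of the tokens has operator norm $O(\sigma^2d)$. Together with Lemma C.1, this gives

$$\Gamma_1:=\max_{\tau'\le\tau}\|\bar g_{\tau'}\|=\tilde O(\sqrt{n/d}),\qquad\Gamma_2:=\sum_{\tau'<\tau}\|g_{\tau'}\|=\tilde O(n/\sqrt d)=o(1).$$

By (12), $\|W\|_{\rm op}+\|p\|\lesssim e^{\Gamma_2}\sqrt\beta\lesssim\sqrt\beta$. In particular $\sigma\|q\|\lesssim\sigma\beta\asymp L^{-2}$, and both parameters move by $O(\sqrt\beta\,\Gamma_2)$.

**Movement of $M$.** Insert this last bound into

$$W(\tau)-W(0)=p(0)\bar g_\tau^\top+\sum_{\tau'<\tau}(p(\tau')-p(0))g_{\tau'}^\top$$

and into the analogous identity for $p$. Both movements improve to $O(\sqrt\beta(\Gamma_1+\Gamma_2^2))$. Thus $\|M-M(0)\|_{\rm op}\lesssim\beta(\Gamma_1+\Gamma_2^2)$ up to step $\tau$.

**The logits.** Sum the last identity in (12), using $\|g_{\tau'}\|\le2\Gamma_1$:

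$$\|q(\tau)-q(0)-M(0)\bar g_\tau\|\lesssim\beta\Gamma_2(\Gamma_1+\Gamma_2^2).$$

Tokens and signals have norm $O(\sigma\sqrt d)$. Since $d\ge n^4$, their inner products with this error vector are

$$\tilde O\big(n^{3/2}/\sqrt d+n^3/d\big)=\tilde O(n^{-1/2}).$$

By Lemma B.1(4),

$$x_{it}^\top M(0)\bar g_\tau=c_{it}+b_t\lambda_{k(i,t)}+\tilde O(n/\sqrt d),\qquad\mu_k^\top M(0)\bar g_\tau=\lambda_k+\tilde O(n/\sqrt d).$$

Lemma B.1(2) controls the signal part of the initial logits. Finally, between consecutive steps, $c_{it}$ and $\lambda_k$ change by $O(1/\tau_0)=O(1/n)$, by (H4) and (H5). All errors are therefore $O(n^{-1/3})$. ∎
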